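# The recovery threshold of linear coded convolution with pieces of unequal length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter of length $N_1=ms_1$ is to be convolved with a signal of length $N_2=ns_2$ on processors that may straggle. Each processor convolves one coded vector of length $s_1$ with one of length $s_2\ge s_1$. For $s_1=s_2$, the best linear code is known to wait for $m+n-1$ processors. We show that this formula fails for unequal pieces. Our results concern linear encoding and exact linear decoding over $\mathbb R$ or $\mathbb C$. When $s_2/s_1\to\infty$ and $s_1$ exceeds an explicit function of $m$ and $n$, the optimal recovery threshold is
$$\max\{m+n-1,\ \lceil(2-1/m)n\rceil\},$$
allowing a vanishing relative loss in signal length. For any ratio $s_2/s_1\ge1$ it is $(1+o(1))\,2N_2/(s_1+s_2)$, provided that $1\ll m\ll n\ll N_1$. Both results rest on a new lower bound, which exceeds the known one by a factor of up to two. We extend the first result to $d$-dimensional arrays, with a bounded margin added to the filter pieces, and use it to find the best exponent of the probability of missing a deadline for long signals.

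## I. Introduction

Filtering a long signal with a much shorter impulse response is one of the most common uses of convolution. When the job is spread over many processors, its completion time is set by the slowest processors whose results are needed. Coding allows the master to ignore some of them. The *recovery threshold* of a code is the least $K$ such that any $K$ results determine the answer.

Dutta, Cadambe and Grover [1] formulated coded convolution under a deadline. They distinguished two kinds of task: convolving pieces of comparable length, and convolving a short piece with a long one by overlap methods. Their code uses pieces of equal length, and so does the later optimal code of [2]. This paper determines how far coding can go when the lengths differ. We consider linear encoders and exact linear decoders, with one convolution per processor, and make three contributions.

1. **A lower bound.** If $N_1>(k-1)(s_1+K)$ for an integer $k$, then the $K$ processors must together return at least $(2-1/k)N_2$ symbols (Theorem 1). The encoders may be arbitrary linear maps, with no block or shift-invariant structure.
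2. **Matching strategies.** If $s_1>(m-1)K$ and $s_2/s_1\to\infty$, the longest signal that can be handled at threshold $K\ge m$ has length
$$(1+o(1))\min\Big\{K-m+1,\ \frac{m}{2m-1}K\Big\}\,s_2$$
(Theorem 2). A second strategy asymptotically meets the lower bound for every ratio $s_2/s_1\ge 1$ when $1\ll m\ll n\ll N_1$ (Corollary 2). The displayed formula also holds for volumes of cubic arrays in any dimension, for large filter pieces with a bounded margin (Theorem 4).
3. **The optimal failure exponent.** For a fixed filter with sufficiently long pieces and a growing signal, we find the best exponent under the shifted Weibull model of [1] (Theorem 5).

Erasure codes were applied to straggling in linear computations by Lee et al. [4]. The convolution code of [1] encodes the filter alone and has threshold $P-P/n+m$ on $P$ processors. Yu, Maddah-Ali and Avestimehr lowered this to $m+n-1$ [2] and proved that value optimal for linear codes [3, Theorem 4]. In their model all pieces have one common length. Their lower bound does not need this assumption, and it is the best previous bound that we know for unequal pieces. Coded convolution for neural network layers is studied in [5].

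Our constructions combine the code of [2] with Toom–Cook interpolation and the fast FIR algorithms of [6]–[8], which use $2m-1$ subfilters at $1/m$ of the sample rate. For time-invariant filter banks, the minimality of $2m-1$ follows from classical bilinear complexity [6], [9]. Our lower bound covers all linear pre- and post-processing. It compares ranks of block matrices, in the spirit of Strassen [10], and uses Sylvester's theory of Hankel matrices of binary forms (see [11]). In several variables it also uses the flat extension argument of Curto and Fialkow [12].

## II. Assumptions and Problem Formulation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We identify vectors with polynomials, so that convolution is multiplication. The filter $a$ and the signal $x$ are polynomials in $z$ of degrees less than $N_1$ and $N_2$. Processors work with polynomials in $w$. As in [1], there are two regimes for the piece lengths $s_1\le s_2$.

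**Scenario 1:** The lengths $s_1$ and $s_2$ are comparable.

**Scenario 2:** The length $s_1$ is much smaller than $s_2$, and a processor is charged $2Cs_2(\log(2s_1)+1)$ operations for a constant $C$. The condition in [1] is that the logarithms of the lengths have vanishing ratio. We need only $s_1=o(s_2)$.

### Problem Formulation

A *linear strategy* on $P$ processors consists of linear maps
$$\phi_i:\mathbb F[z]_{<N_1}\to\mathbb F[w]_{<s_1},\qquad \psi_i:\mathbb F[z]_{<N_2}\to\mathbb F[w]_{<s_2}\qquad(1\le i\le P).$$
Processor $i$ returns $\phi_i(a)\psi_i(x)$. A set $I$ of processors is *decodable* if there is a linear map $D_I$ with
$$ax=D_I\big((\phi_i(a)\psi_i(x))_{i\in I}\big)\qquad\text{for all }a,x.\tag{1}$$
The *threshold* of the strategy is the least $K\le P$ for which every set of size $K$ is decodable.

Given $N_1,s_1,s_2$ and $P\ge K$, let $N_2^*(K)$ be the largest signal length for which some linear strategy has threshold at most $K$. Shorter signals are handled by zero padding. Our bounds on $N_2^*(K)$ hold for every $P\ge K$.

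**Assumption:** The ratio $m=N_1/s_1$ is an integer. Proposition 1 and Section IV do not use this. We write $n=N_2/s_2$.

## III. The Baseline Strategies

Fix distinct $\beta_1,\dots,\beta_P\in\mathbb F$. Suppose that $A(w,y)$ and $X(w,y)$ satisfy
$$\deg_wA<s_1,\qquad \deg_wX<s_2,\qquad \deg_y(AX)<K.$$
If processor $i$ multiplies $A(w,\beta_i)$ by $X(w,\beta_i)$, then any $K$ results give $AX$ by interpolation in $y$. This is the principle of [2], and we call it the *evaluation step*.

There are two standard ways to turn a polynomial $p(z)$ into a polynomial in $w$ and $y$.

- The *block form* $\bar p$ has $\deg_w\bar p<s_1$ and $\bar p(z,z^{s_1})=p$. It gives threshold $m+n-1$ when $s_1=s_2$.
- The *polyphase form* $\hat p$ has $\deg_y\hat p<m$ and $\hat p(z^m,z)=p$. It gives threshold $2m-1$ when $n=m$.

One may also cut $x$ into consecutive *chunks*, convolve each with $a$, and add the shifted results. Placing the block forms of many chunks side by side in $w$, with zeros between them, gives threshold about $m+2n-1$ in Scenario 2. Placing polyphase forms side by side in $y$ gives $(2m-1)\lceil n/m\rceil$.

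The following bound is the argument of [3].

**Proposition 1.** *Every decodable set has at least $\lceil N_1/s_1\rceil+\lceil N_2/s_2\rceil-1$ members.*

*Proof.* A smaller set splits into a group of fewer than $N_1/s_1$ processors and a group of fewer than $N_2/s_2$. Some $a\ne0$ has $\phi_i(a)=0$ on the first group, and some $x\neq0$ has $\psi_i(x)=0$ on the second. All results vanish although $ax\ne0$. ∎

## IV. A Lower Bound for All Linear Strategies

Fix a decodable set, and number its members $1,\dots,K$. We test the strategy on a $k\times k$ matrix of filters of rank one. If encoding turns this matrix into nonsingular matrices, the decoder must discard a large space of results. We then show that processors with short filters cannot avoid this.

### A. A rank inequality

**Lemma 1.** *Let $p_1,\dots,p_k,q_1,\dots,q_k$ be nonzero polynomials such that every $p_lq_j$ is an admissible filter. Suppose that each matrix*
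$$H_i=\big(\phi_i(p_lq_j)\big)_{l,j=1}^k\qquad(1\le i\le K)$$
*is either zero or nonsingular over $\mathbb F(w)$. Then $K(s_1+s_2-1)\ge(2-1/k)N_2$.*

*Proof.* Let $J=\{i:H_i\ne0\}$. Let $\mathcal X$ be the space of signals and $\mathcal Y$ the direct sum of the output spaces of the processors in $J$. Let $D$ be the decoder restricted to $\mathcal Y$, with the other results set to zero. Define $T:\mathcal X^k\to\mathcal Y^k$ by
$$T(x_1,\dots,x_k)_l=\Big(\sum_j\phi_i(p_lq_j)\psi_i(x_j)\Big)_{i\in J}.$$
Processors outside $J$ return zero on every filter $p_lq_j$. Hence (1) gives
$$D\big(T(x_1,\dots,x_k)_l\big)=p_l\sum_jq_jx_j.\tag{2}$$

The map $T$ is injective. Indeed, if $T(x_1,\dots,x_k)=0$, nonsingularity gives $\psi_i(x_j)=0$ for all $i\in J$ and all $j$. All $K$ results on the input $(p_1q_1,x_j)$ then vanish, so $x_j=0$.

Let $V=\sum_jq_j\mathcal X$ and $v=\dim V\ge N_2$. By (2), the image of $D$ contains $p_1V$, so $\dim\ker D\le\dim\mathcal Y-v$. The tuples with $\sum_jq_jx_j=0$ form a space of dimension $kN_2-v$. By (2) again, $T$ maps this space into $(\ker D)^k$. Therefore
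$$kN_2-v\le k(\dim\mathcal Y-v).$$
This gives $k\dim\mathcal Y\ge kN_2+(k-1)v\ge(2k-1)N_2$. Finally, $\dim\mathcal Y\le K(s_1+s_2-1)$. ∎

### B. Short filters force large rank

Let $S_t$ be the space of binary forms of degree $t$ over $\mathbb F$. Setting the second variable to $1$ identifies $S_t$ with $\mathbb F[z]_{\le t}$ and respects products. Using forms lets us treat roots at infinity like other roots.

For a linear map $\phi:S_t\to\mathbb F[w]$, consider the Hankel matrix $(\phi(pq))$. Its rows are indexed by the monomials $p\in S_{t-k+1}$ and its columns by the $k$ monomials $q\in S_{k-1}$. Call $\phi$ *$k$-regular* if this matrix has rank $k$ over $\mathbb K=\mathbb F(w)$.

**Lemma 2.** *Let $k\ge2$ and $t\ge(k-1)(s+1)$. If a linear map $\phi:S_t\to\mathbb F[w]_{<s}$ is not $k$-regular, then $\phi(gS_{t-e})=0$ for some nonzero form $g$ over $\mathbb F$ of degree $e\le k-1$.*

*Proof.* Extend $\phi$ to forms over $\mathbb K$ by $\mathbb K$-linearity. A dependence among the columns gives a nonzero form $f$ over $\mathbb K$, of degree $k-1$, with $\phi(fS_{t-k+1})=0$.

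Choose at most $k-1$ columns $q$ that span the column space. Requiring $\phi(pq)=0$ for these $q$ imposes at most $(k-1)s$ linear equations over $\mathbb F$ on $p\in S_{t-k+1}$. That space has dimension $t-k+2>(k-1)s$. So there is a nonzero $p$, with coefficients in $\mathbb F$, such that $\phi(pS_{k-1})=0$.

Let $g=\gcd(f,p)$, of degree $e\le k-1$. By Gauss's lemma, the irreducible factors of $p$ over $\mathbb F$ remain irreducible over $\mathbb F(w)$. We may therefore take $g$ to have coefficients in $\mathbb F$.

Over $\mathbb K$, consider the map
$$S_{t-k+1}\oplus S_{k-1}\to gS_{t-e},\qquad (u,u')\mapsto fu+pu'.$$
Its domain has dimension $t+2$. Its kernel consists of the pairs $(hp/g,-hf/g)$ with $h\in S_e$, and has dimension $e+1$. The image thus has dimension $t-e+1$, and the map is onto. Since $\phi$ vanishes on every $fu+pu'$, it vanishes on $gS_{t-e}$. ∎

**Theorem 1.** *Suppose that a linear strategy has a decodable set of size $K$. For every positive integer $k$ with $N_1>(k-1)(s_1+K)$,*
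$$K(s_1+s_2-1)\ \ge\ \Big(2-\frac1k\Big)N_2.\tag{3}$$

*Proof.* For $k=1$, apply Lemma 1 with $p_1=q_1=1$. Let $k\ge2$. We maintain a nonzero form $G$, initially $1$, and restrict the filter to $GS_t$, where $t=N_1-1-\deg G$. Call processor $i$ *silent* if $\phi_i(GS_t)=0$, and *regular* if $p\mapsto\phi_i(Gp)$ is $k$-regular.

If some processor is neither silent nor regular, apply Lemma 2 to it and replace $G$ by $Gg$. That processor becomes silent, and silent processors remain silent. At most $K-1$ steps precede any given step, so at that step
$$t\ \ge\ N_1-1-(K-1)(k-1)\ \ge\ (k-1)(s_1+1).$$
Thus Lemma 2 always applies. After at most $K$ steps every processor is silent or regular, and $t\ge(k-1)s_1\ge k-1$.

Let $q_1,\dots,q_k$ be the monomials of $S_{k-1}$, and let $p_l=Gp_l'$ with $p_l'\in S_{t-k+1}$. Silent processors have $H_i=0$. For a regular processor, $\det H_i$ is a nonzero polynomial in the coefficients of $p_1',\dots,p_k'$. Since $\mathbb F$ is infinite, one choice of nonzero $p_l'$ makes all these determinants nonzero. Lemma 1 now gives (3). ∎

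For example, take $(N_1,N_2,s_1,s_2)=(10,99,5,33)$, so that $m+n-1=4$. Theorem 1 applies with $K=4$ and $k=2$, and would require $148\ge148.5$. Four processors cannot suffice.

**Comment:** The theorem uses a single decodable set, so it applies even without stragglers. Also, Lemma 1 and its proof are unchanged if each processor convolves its coded filter with several coded signals of any lengths. The left side of (3) is then the total number of returned symbols.

**Comment:** Some condition relating $N_1$ to $K$ is necessary. For $K\ge N_1$, cut $x$ into $s_2$ chunks of length $K-N_1+1$. Let processor $i$ multiply the scalar $a(\beta_i)$ by the vector of values of the chunks at $\beta_i$. This handles $N_2=(K-N_1+1)s_2$, which is close to $Ks_2$ when $K\gg N_1$.

## V. The Packed Convolution Strategy

For $K\ge m$, define
$$n^*(m,K)=\min\Big\{K-m+1,\ \frac{mK}{2m-1}\Big\}.$$
The first term attains the minimum for $K\le2m-1$, and the second for $K\ge2m-1$.

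### A. A strategy for Scenario 2

We pack $r$ chunks of the signal into $b$ polynomials in $y$, all of which are multiplied by the same coded filter. We describe the packing for a general field extension, since it will also be used for arrays.

Let $\mathbb K\supseteq\mathbb F$ be a field and let $L=\mathbb K(\theta)$ have degree $m$ over $\mathbb K$. For $a\in L$, let $\hat a\in\mathbb K[y]_{<m}$ satisfy $\hat a(\theta)=a$.

**Lemma 3.** *For each $K\ge m$ there are positive integers $r,b$ with $rm/b=n^*(m,K)$, and $\mathbb K$-linear maps*
$$\mathsf E:L^r\to(\mathbb K[y]_{<K-m+1})^b,\qquad \mathsf R:(\mathbb K[y]_{<K})^b\to L^r,$$
*such that $\mathsf R(\hat a\,\mathsf E(\mathbf x))=a\mathbf x$ for all $a\in L$ and $\mathbf x\in L^r$.*

*Proof.* Let $f$ be the minimal polynomial of $\theta$. We write $\mathsf E(\mathbf x)=(X_1,\dots,X_b)$.

*Case $K\ge2m-1$.* Take $r=K$, $b=2m-1$ and $h=K-b$. Name the entries of $\mathbf x$ as $x_1,\dots,x_b,x_1',\dots,x_h'$. Choose distinct $\gamma_{jc}\in\mathbb F$, for $1\le j\le b$ and $1\le c\le h$, none of them a root of $f$. By the Chinese remainder theorem there is a unique $X_j$ of degree less than $m+h=K-m+1$ with
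$$X_j\equiv\hat x_j\pmod f,\qquad X_j(\gamma_{jc})=\hat x_c'(\gamma_{jc})\quad(1\le c\le h).$$
The value of $\hat aX_j$ at $\theta$ is $ax_j$. For fixed $c$, the values $(\hat aX_j)(\gamma_{jc})$ give $\hat a\hat x_c'$ at $2m-1$ distinct points. Interpolation followed by evaluation at $\theta$ gives $ax_c'$. These operations define $\mathsf R$.

*Case $K<2m-1$.* Take $r=K-m+1\le m$ and $b=m$. We claim that there are $v_1,\dots,v_m\in L^r$ for which the vectors $\theta^lv_j$, $0\le l<r$, form a $\mathbb K$-basis of $L^r$. Their determinant is a polynomial in the coordinates of the $v_j$. Since $\mathbb K$ is infinite, it is enough to find a nonzero value of this polynomial over the algebraic closure.

After extending scalars, $L^r$ has a basis $e_{t,c}$, with $t\in\mathbb Z/m$ and $0\le c<r$, such that $\theta e_{t,c}=\theta_te_{t,c}$. Here the $\theta_t$ are the distinct roots of $f$. Put $v_j=\sum_ce_{j+c,c}$. Because $r\le m$, the eigenvalues in this sum are distinct. By the Vandermonde determinant, the vectors $\theta^lv_j$ span the same space as the vectors $e_{j+c,c}$, $0\le c<r$. As $j$ varies, these sets partition the basis. The claim follows.

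Now define $\mathsf E$ by $\mathbf x=\sum_jX_j(\theta)v_j$ with $\deg X_j<r$, and put $\mathsf R(Y_1,\dots,Y_m)=\sum_jY_j(\theta)v_j$. ∎

**Encoding:** Take $w=z^m$, $\mathbb K=\mathbb F(w)$, $L=\mathbb F(z)$ and $\theta=z$. Then $\hat a$ is the polyphase form of $a$, and $\deg_w\hat a<s_1$. Multiply $\mathsf E$ by a common denominator and divide $\mathsf R$ by it. The matrix of $\mathsf E$ in the monomial bases then has entries in $\mathbb F[w]$, of degree at most some $c_0=c_0(m,K)$.

Put $\Lambda=\lfloor s_2/b\rfloor$ and $\ell=\Lambda-s_1-c_0$, and suppose $\ell\ge1$. Cut a signal of length $rm\ell$ into $r$ chunks of length $m\ell$, and apply $\mathsf E$. The resulting $X_j$ have $\deg_wX_j<\ell+c_0$. Apply the evaluation step to
$$A=\hat a,\qquad X=\sum_{j=1}^bw^{(j-1)\Lambda}X_j .$$

**Reconstruction:** Any $K$ results give $AX$. Each $\hat aX_j$ has degree less than $\Lambda$ in $w$, so these products can be read off separately. The map $\mathsf R$ gives the convolution of $a$ with each chunk, and shifted addition gives $ax$.

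**Theorem 2.** *Let $P\ge K\ge m$ and $s_1>(m-1)K$. There is a constant $c=c(m,K)$ such that*
$$n^*(m,K)\,s_2-cs_1\ \le\ N_2^*(K)\ \le\ n^*(m,K)\,(s_2+s_1).$$

*Proof.* The strategy above handles length
$$rm\ell\ \ge\ \frac{rm}{b}s_2-rm(s_1+c_0+1).$$
This gives the left inequality with $c=rm(c_0+2)$. If $\ell\le0$, that inequality is vacuous.

For the right inequality, Proposition 1 gives $N_2\le(K-m+1)s_2$. The hypothesis on $s_1$ says that $N_1>(m-1)(s_1+K)$. So Theorem 1 applies with $k=m$ and gives $N_2\le\frac{mK}{2m-1}(s_1+s_2)$. ∎

**Corollary 1.** *Fix positive integers $m,n$, and let*
$$K_0=\max\{m+n-1,\ \lceil(2-1/m)n\rceil\}.$$
*Suppose that $P\ge K_0$, $s_1>(m-1)K_0$ and $s_2/s_1\to\infty$. Then $K_0$ is the smallest threshold at which linear strategies handle signals of length $(1-o(1))ns_2$.*

*Proof.* Thresholds below $m$ are excluded by Proposition 1. For $K\ge m$, we have $n^*(m,K)\ge n$ exactly when $K\ge K_0$. Apply Theorem 2. ∎

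Under these hypotheses, and for $m\ge2$, the formula $m+n-1$ is correct precisely when $n\le m$.

### B. A strategy for any ratio of lengths

The gaps between the $X_j$ are too costly in Scenario 1. We avoid them by using the block form and moving the gaps to the variable $y$. Each $X_j$ will carry one chunk along the curve $y=w^{s_1}$. Its remaining $s_2-s_1$ coefficients in $w$ carry values of other chunks.

**Encoding:** Fix integers $b\ge2$ and $\ell\ge1$. Put $h=s_2-s_1$ and $b'=\lfloor bh/(2s_1-1)\rfloor$. Cut the signal into chunks $x_1,\dots,x_b,x_1',\dots,x_{b'}'$, each of length $\ell s_1$. Their block forms have degree less than $\ell$ in $y$.

Choose distinct nonzero $\gamma_{jc}\in\mathbb F$ for $1\le j\le b$ and $1\le c\le h$. Assign disjoint sets of $2s_1-1$ of these points to the primed chunks. Put $t_{jc}(y)=\bar x'(\gamma_{jc},y)$ if $\gamma_{jc}$ is assigned to the chunk $x'$, and $t_{jc}=0$ if it is unassigned. Let $\eta_{jc}$ be the unique scalar for which
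$$u_{jc}(y)=\frac{t_{jc}(y)+\eta_{jc}\,y^{\ell+m-1}-\bar x_j(\gamma_{jc},y)}{y-\gamma_{jc}^{s_1}}$$
is a polynomial. Let $U_j(w,y)$ have degree less than $h$ in $w$ and satisfy $U_j(\gamma_{jc},y)=u_{jc}(y)$ for all $c$. If $h=0$, take $U_j=0$. Define
$$X_j=\bar x_j+(y-w^{s_1})U_j.$$
This depends linearly on the signal, and has $\deg_wX_j<s_2$ and $\deg_yX_j\le\ell+m-1$. Moreover,
$$X_j(z,z^{s_1})=x_j,\qquad X_j(\gamma_{jc},y)=t_{jc}(y)+\eta_{jc}\,y^{\ell+m-1}.\tag{4}$$
With $\Lambda=\ell+2m-1$, apply the evaluation step to $A=\bar a$ and $X=\sum_jy^{(j-1)\Lambda}X_j$.

**Reconstruction:** Each $\bar aX_j$ has degree less than $\Lambda$ in $y$. So any $b\Lambda$ results give all these products. By (4), substituting $(z,z^{s_1})$ gives $ax_j$.

The polynomial $\bar a(\gamma_{jc},y)t_{jc}(y)$ has degree at most $\ell+m-2$. By (4), it is the remainder of $(\bar aX_j)(\gamma_{jc},y)$ modulo $y^{\ell+m-1}$. For each primed chunk we therefore know $\bar a\bar x'$ at $2s_1-1$ values of $w$. Interpolation gives $\bar a\bar x'$, and hence $ax'$.

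**Theorem 3.** *Let $s_1\le s_2$ and $\nu=2N_2/(s_1+s_2)$. There is an integer*
$$K\le\nu+\sqrt{8m\nu}+4m$$
*such that, for every $P\ge K$, some linear strategy has threshold at most $K$.*

*Proof.* The strategy handles length
$$(b+b')\ell s_1\ \ge\ \ell\Big(bs_1+\frac{bh}2-s_1\Big)\ \ge\ \ell(b-1)\frac{s_1+s_2}2 .$$
Take $\rho=\lceil\sqrt{\nu/(2m)}\,\rceil$, $b=\rho+1$ and $\ell=\lceil\nu/\rho\rceil$. The length is then at least $N_2$, and
$$K=b\Lambda\le(\rho+1)\Big(\frac\nu\rho+2m\Big)=\nu+\frac\nu\rho+2m\rho+2m\le\nu+\sqrt{8m\nu}+4m.\qquad∎$$

**Corollary 2.** *Let $s_1\le s_2$ and $P\ge3n$. If $m\to\infty$, $n/m\to\infty$ and $n/N_1\to0$, then the smallest threshold of a linear strategy is*
$$(1+o(1))\frac{2N_2}{s_1+s_2}=(1+o(1))\frac{2s_2}{s_1+s_2}\,(m+n-1).$$

*Proof.* We have $n\le\nu\le2n$, so Theorem 3 gives a threshold $(1+o(1))\nu$, which is eventually at most $3n$. For any threshold $K\le3n$, apply Theorem 1 with $k=\lceil N_1/(s_1+K)\rceil$. Since $1/k\le1/m+3n/N_1\to0$, we obtain $K\ge(1-o(1))\nu$. ∎

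### C. Convolution of arrays

Now let the filter, the signal and the two pieces be $d$-dimensional cubic arrays, with sides $N_1,N_2,s_1,s_2$. Linear strategies and $N_2^*(K)$ are defined as before. If the filter is cut by a factor $\tau$ along each axis, applying the polyphase code axis by axis needs $(2\tau-1)^d$ processors. After a bounded margin is added to the pieces, only the volume ratio $\tau^d$ matters.

**Theorem 4.** *Fix integers $d\ge1$, $\tau\ge2$ and $K\ge m=\tau^d$. There are constants $c$ and $s_0$ such that the following hold whenever $s_1\ge s_0$ and $N_1=\tau(s_1-c)$.*

*(a) For $P\ge K$, $\ \lim_{s_2\to\infty}\big(N_2^*(K)/s_2\big)^d=n^*(m,K)$.*

*(b) If $N_2=N_1$, $s_2=s_1$ and $P\ge2m-1$, then the smallest threshold of a linear strategy is $2\tau^d-1$.*

The proof is in Appendix A. For two large images cut in half along both axes, part (b) replaces nine processors by seven.

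### D. Complexity of encoding and reconstruction

In the strategy of Section V-A, the master forms linear combinations, multiplies by fixed polynomials, and divides exactly by a fixed polynomial. For fixed $m$, $K$ and $P$, this takes $O(s_2)$ operations. Its ratio to the per-processor cost in Scenario 2 therefore tends to zero as $s_1\to\infty$. As in [1], both inputs can be processed online.

## VI. Asymptotic Analysis of Exponents

We use the timing model of [1] in Scenario 2. Put $W=2Cs_2(\log(2s_1)+1)$. Processors are independent, and each is unfinished at time $t\ge W$ with probability
$$\pi(t)=\exp\big(-(\mu(t/W-1))^\alpha\big),\qquad \mu,\alpha>0.$$
Let $P^f(t)$ be the probability that the processors finished by time $t$ do not form a decodable set. The *failure exponent* is $-\lim_{t\to\infty}t^{-\alpha}\ln P^f(t)$.

**Theorem 5.** *Fix $m$, $P\ge m$ and $s_1>(m-1)P$. As $N_2\to\infty$, the largest failure exponent over all $s_2$ and all linear strategies is*
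$$(1+o(1))\Big(\frac{\mu}{2CN_2(\log(2s_1)+1)}\Big)^{\alpha}\ \max_{m\le K\le P}\,(P-K+1)\,n^*(m,K)^\alpha.\tag{5}$$

*Proof.* Consider a strategy with threshold $K$. Failure requires at least $P-K+1$ unfinished processors. Also, some set of size $K-1$ is not decodable, and failure occurs if all processors outside it are unfinished. Hence
$$\pi(t)^{P-K+1}\le P^f(t)\le\binom P{K-1}\pi(t)^{P-K+1},$$
and the exponent is $(P-K+1)(\mu/W)^\alpha$. By Proposition 1, $K\ge m$. By Theorem 2, the least $s_2$ that permits threshold at most $K$ is $N_2/n^*(m,K)+O(1)$. Maximizing over $K$ gives (5). ∎

**Comment:** Take $\alpha=1$ and $P\ge4m$. The maximum in (5) is then
$$\frac m{2m-1}\Big\lfloor\frac{(P+1)^2}4\Big\rfloor.$$
Encoding only the filter, as in [1], gives $(P/n-m+1)n\le P$ in its place. Threshold $m+n-1$, if it were achievable, would give about $P^2/4$ for $P\gg m$. The optimum falls short of that value by the factor $2-1/m$.

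## VII. Discussion

In the range $1\ll m\ll n\ll N_1$, an optimal linear strategy collects about two symbols for each symbol of the signal, whatever the ratio of the piece lengths. With equal pieces this cost is hidden, because each processor already returns twice as many symbols as its piece of the signal contains. With unequal pieces it must be paid in processors.

The bound depends on the model. It does not cover nonlinear decoders, or processors that perform other operations, such as cyclic convolution. We have not analyzed numerical stability.

Exact recovery is also essential, as it is for certain matrix multiplication codes [14]. Suppose that $n$ and $s_2/s_1$ are integers, and cut $x$ into chunks $x_c$ of length $ns_1$, for $0\le c<s_2/s_1$. Choose distinct points $\xi_{ij}$, with $1\le j\le s_1$. For small $\varepsilon>0$, define the encoders by interpolation:
$$\phi_i(a)(j)=a(\xi_{ij}),\qquad \psi_i(x)(j+c\varepsilon)=x_c(\xi_{ij}).$$
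The value of the result of processor $i$ at $j+c\varepsilon$ tends to $(ax_c)(\xi_{ij})$ as $\varepsilon\to0$. Thus any $m+n$ results give an arbitrarily good approximation, at the price of unbounded encoding coefficients. In particular, Theorem 1 cannot follow from an argument that also applies to limits of strategies.

Two ranges remain open. We do not know the exact threshold for general $m$ and $n$ when $s_2/s_1>1$ is bounded. We also do not know it for general filter pieces with $1<s_1\le(m-1)K$.

## Appendix A: Convolution in Several Dimensions

Here $z=(z_1,\dots,z_d)$, $w=(w_1,\dots,w_d)$ and $\mathbb K=\mathbb F(w)$. Write $\mathcal B_N$ for the polynomials of degree less than $N$ in each variable, and $\mathcal T_u$ for those of total degree at most $u$.

### Achievability

Put $w_j=z_j^\tau$. The field $L=\mathbb F(z)$ has degree $m$ over $\mathbb K$, with a basis of monomials whose exponents are all less than $\tau$. By the primitive element theorem, $L=\mathbb K(\theta)$ for some $\theta$.

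Choose a nonzero $\delta\in\mathbb F[w]$ that clears the denominators in the change from the monomial basis to $1,\theta,\dots,\theta^{m-1}$. Let $c$ bound the degrees of the resulting matrix entries. For $a\in\mathcal B_{\tau(s_1-c)}$, the polynomial $\delta\hat a(y)$ then has coefficients in $\mathcal B_{s_1}$.

For (b), apply the evaluation step to $\delta\hat a$ and $\delta\hat x$. Any $2m-1$ results give their product. Setting $y=\theta$ and dividing by $\delta^2$ gives $ax$.

For (a), take $r,b,\mathsf E,\mathsf R$ from Lemma 3. Clear denominators so that the matrix of $\mathsf E$ in the monomial bases has polynomial entries of degree at most $c_0$. Put $\ell=\lfloor\sqrt{s_2}\rfloor$ and $\Lambda=\ell+c_0+s_1$.

Cut the signal into cubes of side $\tau\ell$, and apply $\mathsf E$ to groups of $r$ cubes. Each group gives $b$ polynomials $X_j$, and both $X_j$ and $\delta\hat aX_j$ have coefficients in $\mathcal B_\Lambda$. Multiplying by monomials in $w$, place these polynomials in disjoint cubes of side $\Lambda$ inside the processor's signal array. Apply the evaluation step with $A=\delta\hat a$. Reconstruct as in Section V-A, and divide by $\delta$.

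The number of signal cubes that can be handled is
$$r\Big\lfloor\frac{\lfloor s_2/\Lambda\rfloor^d}{b}\Big\rfloor=(1-o(1))\frac rb\Big(\frac{s_2}\ell\Big)^d.$$
This number tends to infinity, and each cube has volume $m\ell^d$. So a cubic signal of volume $(1-o(1))\,n^*(m,K)\,s_2^d$ can be handled.

### A multivariate form of Lemma 2

Identity (1) is bilinear, so a real strategy extends to a complex one. For the lower bounds we therefore take $\mathbb F=\mathbb C$. We use three standard facts about complex affine varieties [13].

- Each irreducible component of the common zero set of $d$ polynomials of degree at most $\Delta$ has degree at most $\Delta^d$.
- The closure of a linear image of a variety has degree at most that of the variety.
- A proper subvariety of affine space, of degree at most $\Delta'$, lies in a hypersurface of degree at most $\Delta'$.

**Lemma 4.** *Let $k\ge2$ and $\Gamma=k^2((d+1)k)^d$. Let $\phi:\mathcal B_N\to\mathcal B_s\subset\mathbb K$ be linear, where $N-3k>(k-1)^{1/d}s$. Suppose that the pairing $(p,q)\mapsto\phi(pq)$ on $\mathcal B_{N-k}\times\mathcal T_k$ has rank less than $k$ over $\mathbb K$. Then $\phi(g\,\mathcal B_{N-k-\Gamma})=0$ for some nonzero $g\in\mathbb C[z]$ of total degree at most $\Gamma$.*

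*Proof.* Put $B=\mathcal B_{N-k}$, and note that $\mathcal T_k\subset B$.

*Step 1: a finite-dimensional algebra.* The ranks of the pairing on $B\times\mathcal T_u$, for $0\le u\le k$, are nondecreasing and less than $k$. So the ranks at $u$ and $u+1$ agree for some $u<k$. Put $\mathbf h(p)=(\phi(pz^\sigma))_{|\sigma|\le u}$. Equality of the ranks gives matrices $Z_1,\dots,Z_d$ over $\mathbb K$ with
$$\mathbf h(z_jp)=Z_j\mathbf h(p)\qquad(p\in B).$$

Let $V_t$ be the $\mathbb K$-span of $\mathbf h(\mathcal T_t)$, for $0\le t\le k$. These spaces have dimension less than $k$, so $V_t=V_{t+1}=:V$ for some $t<k$. Each $Z_j$ preserves $V$. The restrictions commute, because $Z_iZ_j\mathbf h(p)=\mathbf h(z_iz_jp)$ for $p\in\mathcal T_t$. Induction on monomials gives $\mathbf h(p)=p(Z)\mathbf h(1)$ for all $p\in B$.

For $p\in\mathbb K[z]$, let $\lambda(p)$ be the coordinate $\sigma=0$ of $p(Z)\mathbf h(1)$. The functional $\lambda$ agrees with $\phi$ on $B$. It vanishes on the ideal $\{p:p(Z)\mathbf h(1)=0\}$, which has codimension less than $k$.

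Let $\mathfrak J$ be the largest ideal contained in $\ker\lambda$. Then $R=\mathbb K[z]/\mathfrak J$ has dimension $r<k$, and the form $\lambda(pq)$ is nondegenerate on $R$. If $r=0$, take $g=1$. Otherwise choose a basis $b_1,\dots,b_r$ of $R$ consisting of monomials of total degree less than $k$. Such a basis exists because the spans of the images of $\mathcal T_0,\mathcal T_1,\dots$ increase strictly until they fill $R$.

*Step 2: an element of $\mathfrak J$ with constant coefficients.* For $p\in\mathcal B_{N-3k}$, all products $pb_l$ and $pb_lb_{l'}$ lie in $B$. The conditions $\lambda(pb_l)=0$, $1\le l\le r$, therefore amount to at most $(k-1)s^d<(N-3k)^d$ linear equations over $\mathbb C$. They have a nonzero solution $p_0\in\mathbb C[z]$. By nondegeneracy, $p_0\in\mathfrak J$.

*Step 3: equations of bounded degree.* Let $\chi_j(y)$ be the characteristic polynomial of multiplication by $z_j$ on $R$. Put $e=N-3k-1$, so that $e\ge s$. Then
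$$\det\Big(\lambda\big((y-z_j)^e\,b_lb_{l'}\big)\Big)_{l,l'}=\det\big(\lambda(b_lb_{l'})\big)_{l,l'}\cdot\chi_j(y)^e.$$
The left side is a nonzero element of $\mathbb C[w,y]$, of degree at most $rs$ in each $w_i$. Let $F_j\in\mathbb C[w][y]$ be a primitive polynomial proportional to $\chi_j$. By Gauss's lemma, $F_j^e$ divides the left side. So $F_j$ has degree at most $r$ in each $w_i$, and degree $r$ in $y$. Its total degree is at most $(d+1)k$. By the Cayley–Hamilton theorem, $F_j(w,z_j)\in\mathfrak J$.

*Step 4: eliminating $w$.* Let $\mathfrak m\supseteq\mathfrak J$ be a maximal ideal of $\mathbb K[z]$, and put $\mathfrak p=\mathfrak m\cap\mathbb C[w,z]$. The prime $\mathfrak p$ is minimal over the $d$ polynomials $F_j(w,z_j)$. Indeed, a smaller prime containing them would also meet $\mathbb C[w]$ only in zero. Localizing would give a strict inclusion of primes in the finite-dimensional algebra $\mathbb K[z]/(\chi_1(z_1),\dots,\chi_d(z_d))$, which is impossible.

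The variety of $\mathfrak p$ therefore has degree at most $((d+1)k)^d$. The same bound holds for the closure of its projection to the $z$ coordinates. This closure is proper, since $p_0$ vanishes on it. Hence $\mathfrak m$ contains a nonzero $g_{\mathfrak m}\in\mathbb C[z]$ of degree at most $((d+1)k)^d$.

There are fewer than $k$ such maximal ideals. The product of the $g_{\mathfrak m}$ is nilpotent in $R$, so its $k$-th power $g$ lies in $\mathfrak J$. We have $\deg g\le\Gamma$. For $p\in\mathcal B_{N-k-\Gamma}$, the product $gp$ lies in $B$, and so $\phi(gp)=\lambda(gp)=0$. ∎

### Lower bounds

Proposition 1 and Lemma 1 use only dimensions and the absence of zero divisors. They hold for arrays with each length replaced by its $d$-th power. For large $s_1$ we have $\lceil N_1^d/s_1^d\rceil=m$. Proposition 1 thus gives the lower bound in (b). In (a) it gives
$$N_2^d\le(K-m+1)s_2^d.\tag{6}$$

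Take $k=m$, and take $s_0$ so large that every $s_1\ge s_0$ satisfies
$$N_1-K(k+\Gamma)-3k>(m-1)^{1/d}s_1.$$
This is possible because $N_1=\tau(s_1-c)$ and $\tau>(m-1)^{1/d}$.

Fix a decodable set of size $K$. Restrict the filter to $G\mathcal B_N$, starting with $G=1$ and $N=N_1$. Suppose that some map $p\mapsto\phi_i(Gp)$ is nonzero and its pairing has rank less than $k$. Apply Lemma 4 and replace $(G,N)$ by $(Gg,N-k-\Gamma)$. The filter space shrinks and one more processor becomes silent. So there are at most $K$ steps, and the hypothesis of Lemma 4 on $N$ holds throughout.

At the end, each processor is silent or has a pairing of rank at least $k$. Generic $p_1,\dots,p_k\in G\mathcal B_{N-k}$ and $q_1,\dots,q_k\in\mathcal T_k$ make every $H_i$ zero or nonsingular. Lemma 1 gives
$$K(s_1+s_2-1)^d\ge(2-1/m)N_2^d.$$
Together with (6), this yields $\limsup_{s_2\to\infty}(N_2^*(K)/s_2)^d\le n^*(m,K)$, and completes the proof of Theorem 4. ∎
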